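\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Sig}{\widehat{\Sigma}}

\begin{document}

\title{An Angular Approach to Continuously Updating GMM:\\ A Short Proof of the Global Minimum Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuously updating GMM estimator (CUE) in a linear instrumental variables model can be computed from the roots of a polynomial. With one endogenous regressor, $k$ instruments, and a positive definite variance estimate, Moreira, Newey, and Sharifvaghefi (2026) show that it suffices to examine at most $4k-2$ real roots and the point at infinity. We derive this theorem from one application of the chain rule. The objective is a smooth periodic function of the angle $\arctan\beta$. This fact gives both the existence of a minimum and the degree bound, without any analysis of the numerator or cancellation of leading terms. It also shows that infinity needs to be examined only when the degree is below $4k-2$. We give short proofs of the extensions to singular variance estimates and to several endogenous regressors.
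\end{abstract}

\noindent\textbf{Keywords:} continuously updating GMM, instrumental variables, global minimization, polynomial roots.

\noindent\textbf{JEL codes:} C13, C26, C36.

\section{Introduction}

The continuously updating GMM estimator (CUE) of Hansen, Heaton, and Yaron (1996) evaluates the weighting matrix at the same parameter value as the moments. Newey and Smith (2004) study its higher-order bias, and Newey and Windmeijer (2009) study its distribution under many weak moment conditions. These results concern a global minimizer, which local search can miss because the objective is not convex.

Moreira, Newey, and Sharifvaghefi (2026), henceforth MNS, solve this problem for linear instrumental variables (IV) models. With one endogenous regressor, they write the objective as a ratio $p/q$ of polynomials. Their main theorem states that the minimum occurs at infinity or at a real root of $h=\dot p q-p\dot q$, and that $h$ has at most $4k-2$ real roots unless the objective is constant. Their proof has three parts. A limit calculation extends the objective continuously to the extended real line. Degree counts for a determinant, the entries of an adjugate, and the numerator give $\deg h\leq4k-1$. Finally, the bound is lowered by one in two separate cases, according to the degree of the numerator, using a cancellation of leading terms.

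This paper replaces these three parts by one identity. The objective equals $F(\arctan\beta)$ for a smooth periodic function $F$, so
\[
h(\beta)=\frac{q(\beta)^2}{1+\beta^2}\,\dot F(\arctan\beta).
\]
A smooth periodic function has a minimum and a bounded derivative. Since $q$ grows like $\beta^{2k}$, the exponent $4k-2$ can be read directly from the identity. The proof of MNS is also elementary, and the gain is one of economy. Of their degree counts, only the one for the determinant remains. The numerator is never examined, and the degree bound needs no case distinction. The identity also determines when the point at infinity can be discarded.

The change of variable is not new. MNS normalize the coefficient vector to obtain continuity at infinity. In their Section 5.3, they use $\beta=\tan\theta$ for numerical search and attribute this device to earlier work by Moreira, Ridder, and Sharifvaghefi. It is also classical that a function that is smooth at infinity has a derivative of order $\beta^{-2}$. This fact underlies the Riemann--Hurwitz count of $2m-2$ critical points for a rational map of degree $m$. Our contribution is to use differentiability at infinity, in place of continuity alone, so that the change of variable proves the whole theorem.

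Borelli, Exel, Moreira, and Sharifvaghefi (2026) express the first-order conditions of CUE as a nonlinear eigenvalue problem. Their Theorem 1 covers more general moment functions, but it assumes that the minimum is attained at a finite point and does not count the candidates. Moreira and Schlemper (2026) use the rational form of the objective to construct confidence sets. Ottaviani, Spaenlehauer, and Sturmfels (2014) count the complex critical points of weighted low-rank approximation problems, a class that contains the present one. Their counts use intersection theory and concern generic data.

MNS also treat singular variance estimates and several endogenous regressors, and we prove these extensions as well. In the singular case, a monotone limit replaces their explicit formula for the Moore--Penrose inverse. In the multivariate case, one algebraic lemma shows that there are finitely many stationary values, real or complex, without the use of semialgebraic paths. Theorems 1--3 below are the theorems of MNS with the same numbers. No result of theirs is used in the proofs. Our comparisons refer to the arguments in their main text.

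Section \ref{sec:setup} defines the objective. Section \ref{sec:scalar} proves the main theorem and its singular extension. Section \ref{sec:multi} considers several endogenous regressors. The appendix proves the algebraic lemma.

\section{Problem setup}\label{sec:setup}

The data consist of an outcome $y_1\in\R^n$, an endogenous regressor $y_2\in\R^n$, and an $n\times k$ matrix $Z$ of instruments from which any exogenous covariates have been partialled out. Write $Y=(y_1,y_2)$. Let $\Sig$ be a fixed estimate of the variance of $\operatorname{vec}(n^{-1/2}Z'Y)$, with $k\times k$ blocks $\Sig_{ij}$. The sample is held fixed, so we omit the subscript $n$. A prime denotes a transpose, and a dot denotes a derivative.

\begin{assumption}\label{ass:pd}
The estimate $\Sig$ is symmetric and positive definite.
\end{assumption}

For a nonzero vector $b\in\R^2$, define
\begin{equation}\label{eq:f}
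g(b)=n^{-1/2}Z'Yb,\quad
\Omega(b)=(b'\otimes I_k)\Sig(b\otimes I_k),\quad
f(b)=g(b)'\Omega(b)^{-1}g(b).
\end{equation}
Under Assumption \ref{ass:pd}, $\Omega(b)$ is positive definite because $b\otimes I_k$ has full column rank. The CUE objective on $\Rbar=\R\cup\{-\infty,+\infty\}$ is
\[
Q(\beta)=f(1,-\beta),\qquad
Q(\pm\infty)=f(0,1)=n^{-1}y_2'Z\Sig_{22}^{-1}Z'y_2 .
\]
Let $g_\beta$ and $\Omega_\beta$ be the values of $g$ and $\Omega$ at $b=(1,-\beta)'$. Then $Q=p/q$ on $\R$, where
\begin{equation}\label{eq:pq}
p(\beta)=g_\beta'\adj(\Omega_\beta)g_\beta,\qquad q(\beta)=\det\Omega_\beta>0
\end{equation}
are polynomials. The theorem concerns the polynomial
\begin{equation}\label{eq:h}
h=\dot p\,q-p\,\dot q=q^2\dot Q .
\end{equation}

\section{Global minimization with one endogenous regressor}\label{sec:scalar}

Section \ref{sec:main} contains the entire proof of the main theorem. Section \ref{sec:leading} obtains further information from the same identity. Section \ref{sec:singular} allows $\Sig$ to be singular.

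\subsection{Angular representation and the global minimum}\label{sec:main}

The function $f$ is smooth away from the origin. Multiplying $b$ by $c\neq0$ multiplies $g$ by $c$ and $\Omega$ by $c^2$, so $f(cb)=f(b)$. Therefore, $F(\theta)=f(\cos\theta,-\sin\theta)$ is smooth, has period $\pi$, and satisfies
\begin{equation}\label{eq:angle}
Q(\beta)=F(\arctan\beta),\qquad \beta\in\Rbar,
\end{equation}
with $\arctan(\pm\infty)=\pm\pi/2$. Differentiating at finite $\beta$ gives
\begin{equation}\label{eq:key}
h(\beta)=\frac{q(\beta)^2}{1+\beta^2}\,\dot F(\arctan\beta).
\end{equation}

The derivative $\dot F$ is continuous and periodic, hence bounded. As a $k\times k$ determinant with quadratic entries, $q(\beta)$ is $O(\beta^{2k})$ when $|\beta|\to\infty$. By \eqref{eq:key}, the polynomial $h$ is $O(\beta^{4k-2})$, so its degree is at most $4k-2$.

The periodic function $F$ attains its minimum, and $\dot F$ vanishes wherever it does so. By \eqref{eq:angle} and \eqref{eq:key}, $Q$ attains its minimum, and every finite minimizer is a root of $h$. If $h\equiv0$, then \eqref{eq:key} makes $F$ constant on $[-\pi/2,\pi/2]$, so $Q$ is constant. Since $Q(-\infty)=Q(+\infty)$, we have proved the following theorem.

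\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:pd} hold. If $h\not\equiv0$, then $h$ has degree at most $4k-2$, the set
\[
\mathcal C=\{\beta\in\R:h(\beta)=0\}\cup\{+\infty\}
\]
has at most $4k-1$ elements, and
\[
\min_{\beta\in\Rbar}Q(\beta)=\min_{\beta\in\mathcal C}Q(\beta).
\]
If $h\equiv0$, then $Q$ is constant, and all points of $\Rbar$ are global minimizers.
\end{theorem}

\subsection{Leading coefficients and the point at infinity}\label{sec:leading}

The leading coefficients were not needed above, but they are easy to recover. As $\beta\to+\infty$, we have $\Omega_\beta/\beta^2\to\Sig_{22}$ and, by \eqref{eq:angle}, $Q(\beta)\to Q(+\infty)$. Hence \eqref{eq:key} and $p=qQ$ give
\[
\frac{q(\beta)}{\beta^{2k}}\to\det\Sig_{22},\qquad
\frac{p(\beta)}{\beta^{2k}}\to Q(+\infty)\det\Sig_{22},\qquad
\frac{h(\beta)}{\beta^{4k-2}}\to\dot F(\pi/2)\,(\det\Sig_{22})^2 .
\]
The first two limits give Proposition 1 of MNS: $\deg q=2k$ and $\deg p\leq2k$, with equality when $Z'y_2\neq0$.

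The third limit shows that $\deg h=4k-2$ exactly when $\dot F(\pi/2)\neq0$. In that case, $\pi/2$ does not minimize $F$, so infinity can be discarded. Otherwise, a nonzero $h$ has at most $4k-3$ roots. Either way, one fewer candidate is needed than Theorem \ref{thm:main} allows.

\begin{proposition}\label{prop:infinity}
Let Assumption \ref{ass:pd} hold, and suppose $h\not\equiv0$. If $\deg h=4k-2$, then every global minimizer is finite. Whatever the degree of $h$, the global minimum can be found by comparing at most $4k-2$ values of $Q$.
\end{proposition}

A nonconstant $F$ has a maximum and a minimum at distinct angles modulo $\pi$, and at least one of these corresponds to a finite $\beta$. Thus a nonzero $h$ has a real root and positive degree. Its monic version is the characteristic polynomial of its companion matrix. By \eqref{eq:h}, the real eigenvalues of that matrix are exactly the finite stationary points, which is Proposition 2 of MNS.

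\subsection{Singular variance estimates}\label{sec:singular}

In this subsection, $\Sig$ is only symmetric and positive semidefinite, and $Q(\beta)=g_\beta'\Omega_\beta^\dagger g_\beta$, where $\dagger$ denotes the Moore--Penrose inverse. Let $r$ be the largest rank of $\Omega_\beta$ over $\beta\in\R$. If $r=0$, then $Q\equiv0$, so suppose $r>0$.

We use the classical expression for the Moore--Penrose inverse as a limit; see Albert (1972). Fix $\beta$, and let $\lambda_1\geq\dots\geq\lambda_k\geq0$ be the eigenvalues of $\Omega_\beta$, with orthonormal eigenvectors $u_i$. As $\varepsilon\downarrow0$,
\begin{equation}\label{eq:eps}
Q_\varepsilon(\beta):=g_\beta'\Omega_\beta(\Omega_\beta^2+\varepsilon I_k)^{-1}g_\beta
=\sum_{i=1}^k\frac{\lambda_i}{\lambda_i^2+\varepsilon}(u_i'g_\beta)^2
\ \uparrow\ Q(\beta).
\end{equation}
Thus $Q$ is a supremum of continuous functions and is lower semicontinuous on $\R$.

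The same limit shows that $Q$ is rational outside a finite set. Both $D=\det(\Omega_\beta^2+\varepsilon I_k)$ and $N=DQ_\varepsilon$ are polynomials in $(\beta,\varepsilon)$. In this subsection, let $q(\beta)$ and $p(\beta)$ be the coefficients on $\varepsilon^{k-r}$ in $D$ and $N$, respectively, and let $h=\dot pq-p\dot q$. Since
\[
D=\varepsilon^{k-r}\prod_{i=1}^r(\lambda_i^2+\varepsilon),
\]
we have $q(\beta)=\lambda_1^2\cdots\lambda_r^2$. So $q$ is a nonzero polynomial whose real roots are the points where the rank is below $r$. By \eqref{eq:eps}, $N/\varepsilon^{k-r}$ converges to the finite number $q(\beta)Q(\beta)$. A finite limit of this ratio must be the coefficient $p(\beta)$. Hence $Q=p/q$ wherever $q>0$.\footnote{These are the polynomials used by MNS. The coefficient $q$ is the sum of the principal $r\times r$ minors of $\Omega_\beta^2$. By the Cauchy--Binet formula, it is the sum of the squared $r\times r$ minors of $\Omega_\beta$, which is their denominator. The numerator is then determined by $p=qQ$.}

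A nonnegative rational function has the same limit in $[0,+\infty]$ at both ends of the real line. Define $Q(\pm\infty)$ to be this limit. Then $Q$ is lower semicontinuous on the compact space $\Rbar$ and attains its minimum. The minimum is at most $Q(0)<\infty$. It equals the infimum over $\R$ because the endpoint values are limits.

Near a finite minimizer with $q>0$, the objective is $p/q$, so $h$ vanishes at that minimizer. If $h\equiv0$, then $p/q$ equals a constant $c$ on some interval. The polynomial $p-cq$ is then identically zero, so $Q=c$ wherever $q>0$. The next theorem collects these conclusions.

\begin{theorem}\label{thm:singular}
Let $\Sig$ be symmetric and positive semidefinite.
\begin{itemize}
\item[(i)] The objective is lower semicontinuous on $\Rbar$. Its minimum is attained, is finite, and equals $\inf_{\beta\in\R}Q(\beta)$.
\item[(ii)] If $r>0$ and $h\not\equiv0$, all global minimizers lie in the finite set
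\[
\{\beta\in\R:h(\beta)=0,\ q(\beta)>0\}\cup\{\beta\in\R:q(\beta)=0\}\cup\{-\infty,+\infty\}.
\]
\item[(iii)] If $r>0$ and $h\equiv0$, then $Q$ takes a single value on $\{q>0\}$. The set in (ii) still contains a global minimizer when its first part is replaced by any one point of $\{q>0\}$.
\item[(iv)] If $r=0$, then $Q$ is zero on $\Rbar$.
\end{itemize}
\end{theorem}

\section{Global minimization with several endogenous regressors}\label{sec:multi}

Now let $Y=(y_1,Y_2)$, where $Y_2$ has $\ell$ columns, and impose Assumption \ref{ass:pd} on the $k(\ell+1)\times k(\ell+1)$ matrix $\Sig$. Define $f$ by \eqref{eq:f} for nonzero $b\in\R^{\ell+1}$. As before, $f$ is smooth and $f(cb)=f(b)$ for $c\neq0$.

The extended parameter space $\Rbar^{\,\ell}$ consists of $\R^\ell$ and one point $\infty_d$ for each unit vector $d\in\R^\ell$. The objective is
\[
Q(\beta)=f(1,-\beta),\qquad Q(\infty_d)=f(0,-d).
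\]
By scale invariance and continuity of $f$, the value $Q(\infty_d)$ is the limit of $Q(\beta)$ as $\|\beta\|\to\infty$ and $\beta/\|\beta\|\to d$.

Define $p$ and $q$ by \eqref{eq:pq}. Let $p_\infty(d)$ and $q_\infty(d)$ be the same expressions evaluated at $b=(0,-d')'$, for $d\in\R^\ell$. Both expressions are homogeneous of degree $2k$ in $b$, so $p_\infty$ and $q_\infty$ are the parts of $p$ and $q$ of degree $2k$. Set
\[
h=q\nabla p-p\nabla q,\qquad h_\infty=q_\infty\nabla p_\infty-p_\infty\nabla q_\infty .
\]

\subsection{Candidate minimizers}

Every nonzero $b$ is a multiple of some $(1,-\beta')'$ or $(0,-d')'$. Thus $Q$ and $f$ have the same set of values, which is also the set of values of $f$ on the unit sphere. The minimum is therefore attained. Moreover, every minimizer of $Q$ gives an unconstrained minimizer of $f$ on the open set $\R^{\ell+1}\setminus\{0\}$, where the gradient of $f$ must vanish. Up to a nonzero factor, the last $\ell$ entries of this gradient are $h(\beta)$ at a finite point and $h_\infty(d)$ at a point at infinity. If $h\equiv0$, then $Q$ is constant on $\R^\ell$ and, by taking limits, on $\Rbar^{\,\ell}$. This proves the following theorem.

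\begin{theorem}\label{thm:multi}
Under Assumption \ref{ass:pd}, $Q$ attains its minimum on $\Rbar^{\,\ell}$, and all global minimizers lie in
\[
\mathcal C=\{\beta\in\R^\ell:h(\beta)=0\}\cup\{\infty_d:\|d\|=1,\ h_\infty(d)=0\}.
\]
If $h\equiv0$, then $Q$ is constant on $\Rbar^{\,\ell}$.
\end{theorem}

\subsection{Finiteness of the stationary values}

The set $\mathcal C$ can be infinite. To show that $Q$ takes finitely many values on it, we use an algebraic form of Sard's theorem. The lemma is classical, and the appendix gives the standard argument based on derivations. See van den Essen, Nowicki, and Tyc (2003, Theorem 3.1) for a closely related statement about polynomials.

\begin{lemma}\label{lem:sard}
Let $u,v\in\R[x_1,\dots,x_\ell]$ with $v\neq0$, and let $\phi=u/v$. Let $I$ be the ideal generated by the partial derivatives of $\phi$ in the ring $A=\R[x_1,\dots,x_\ell,1/v]$. Then $\psi(\phi)\in I$ for some nonzero polynomial $\psi\in\R[t]$.
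\end{lemma}

Every element of $I$ vanishes at a stationary point of $\phi$ with $v\neq0$, whether that point is real or complex. The value of $\phi$ there is therefore a root of $\psi$. Applying this observation to $p/q$ and to $p_\infty/q_\infty$ gives the following result.

\begin{proposition}\label{prop:values}
Under Assumption \ref{ass:pd}, the set $Q(\mathcal C)$ is finite and nonempty. The global minimum of $Q$ is its smallest element.
\end{proposition}

A continuous function with finitely many values is constant on each connected set. Hence $Q$ is constant on each connected component of the two real algebraic sets that define $\mathcal C$. Every real algebraic set has finitely many components (Whitney, 1957). These two remarks complete Proposition 5 of MNS.

The lemma also gives the elimination polynomials for which MNS need a separate argument about complex solutions. The map $s\mapsto1/v$, $t\mapsto\phi$ identifies $\R[x,s,t]/(sv-1,\,u-tv)$ with $A$, and it sends $\nabla u-t\nabla v$ to $v\nabla\phi$. Thus $\psi(t)$ belongs to the ideal generated by $sv-1$, $u-tv$, and the entries of $\nabla u-t\nabla v$. For the boundary system, adding the equation $d'd=1$ can only enlarge this ideal.

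\section{Conclusion}

The CUE objective in a linear IV model depends only on the direction of the coefficient vector. With one endogenous regressor, it is a smooth function of an angle, and the global minimum theorem of MNS follows from the chain rule. The bound $4k-2$ is the degree of the squared determinant, less two for the derivative of the arctangent. With several regressors, the same invariance treats finite and infinite minimizers together. With a singular variance estimate, one monotone limit gives both lower semicontinuity and the rational representation.

\section*{Appendix: Proof of Lemma \ref{lem:sard}}

We use two textbook facts. An ideal that is maximal among those disjoint from a multiplicatively closed set is prime (Eisenbud, 1995, Proposition 2.11). A derivation of a field of characteristic zero extends to any finite extension field (Lang, 2002, Chapter VIII, Section 5).

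Suppose the lemma fails. Then $I$ is disjoint from the multiplicatively closed set $S=\{\psi(\phi):\psi\in\R[t],\ \psi\neq0\}$. By Zorn's lemma and the first fact, some prime ideal $P\supseteq I$ is disjoint from $S$. Let $K$ be the fraction field of $A/P$, and use a bar for images in $K$. The field $K$ is finitely generated over $\R$. Since $P\cap S=\emptyset$, the element $\bar\phi$ is transcendental over $\R$.

Complete $\bar\phi$ to a transcendence basis of $K$ over $\R$. Partial differentiation with respect to $\bar\phi$ is a derivation of the subfield generated over $\R$ by this basis. By the second fact, it extends to an $\R$-linear derivation $\delta$ of $K$. The product and quotient rules give
\[
1=\delta\bar\phi=\sum_{j=1}^{\ell}\overline{\partial\phi/\partial x_j}\;\delta\bar x_j=0,
\]
because each $\partial\phi/\partial x_j$ belongs to $P$. This is a contradiction. \qed

\end{document}
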